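\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label=\normalfont{(\Roman*)},leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\hMMD}{\widehat{\mathrm{MMD}}}
\newcommand{\ntr}{n_{\mathrm{Tr}}}
\newcommand{\nte}{n_{\mathrm{Te}}}
\newcommand{\thr}{t_{\mathrm{thres}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\trans}{^{\mathrm T}}

\title{A Short Proof of the Testing Power of\\ Kernel Two-Sample Tests with Variable Selection}
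\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the kernel two-sample test of Wang, Dey and Xie, which selects $d$ of $D$ variables on training data and then tests on $\nte$ fresh pairs of observations. Their main statistical theorem bounds the type-I error by $\alpha+O(\nte^{-1/2})$ and the type-II error by $O(\nte^{-1/2})$. We give a short, self-contained proof. Under the alternative, one union bound and the bounded differences inequality suffice. They give an exponentially small type-II error from training samples of order $d\log D$, $d^2\log D$ and $\log D$ for the linear, quadratic and Gaussian kernels. Under the null, the symmetry between the two samples takes the place of the general Berry--Esseen theory of degenerate $U$-statistics, and no condition on the spectrum of the kernel is needed.
\end{abstract}

\section{Introduction}

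A two-sample test receives independent samples from two distributions $\mu$ and $\nu$ on $\bR^D$ and decides between $\cH_0:\mu=\nu$ and $\cH_1:\mu\ne\nu$. Kernel tests base this decision on the maximum mean discrepancy (MMD) \cite{Gretton12}. When $D$ is large, it is often useful to know which coordinates account for the difference, and to test on those alone.

Wang, Dey and Xie \cite{WDX} choose $d$ coordinates by maximizing a variance-regularized MMD on $\ntr$ training pairs. Their statistical analysis culminates in the Testing Power theorem \cite[Section~5]{WDX}. It takes $\ntr$ of order $d^2\log(D/d)$, $d^4\log(D/d)$ or $d\log(D/d)$ for the linear, quadratic or Gaussian kernel, and calibrates the test by the limiting null distribution. It concludes that the type-I error is at most $\alpha+O(\nte^{-1/2})$ and the type-II error is $O(\nte^{-1/2})$.

Their proof of the type-II bound uses Lipschitz estimates for each kernel, a net on the sparse sphere, uniform concentration of both the statistic and its variance estimator, a Berry--Esseen theorem, and the asymptotics of the normal quantile. The type-I bound is left to an analogous argument. Under $\cH_0$, however, the statistic is degenerate and its limit is not normal, so that bound needs a separate proof.

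This paper proves both bounds by elementary means. Our contributions are the following.
\begin{itemize}
\item \emph{Selection.} All three kernels are power series in a weighted sum of $D$ fixed functions, so one union bound over products controls every choice of weights. The variance penalty needs only a deterministic bound. No net, Lipschitz constant or variance concentration is used, and the required training sample is smaller.
\item \emph{Type-II error.} The inequality used for selection also gives an exponential bound on the test sample, with no normal approximation.
\item \emph{Type-I error.} Exchanging the two observations in a pair preserves the null distribution. This removes third moments and makes Gaussian approximation of the characteristic function accurate to order $1/n$. Since only $n^{-1/2}$ is wanted, crude estimates finish the proof.
\end{itemize}
We use no result of \cite{WDX}, and we do not address its optimization algorithms.

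\medskip
\noindent{\bf Notations.} We write $[n]=\{1,\ldots,n\}$, $z^{(s)}$ for the $s$-th coordinate of $z$, and $\ii$ for the imaginary unit. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A random vector $X$ is symmetric if $X$ and $-X$ have the same law. All sample sizes are at least $2$.

\subsection*{Related work}

\noindent{\bf Kernel selection.} Kernels for MMD tests are learned from data in \cite{Gretton12b,Sutherland17,Liu20,Mitsuzawa23}. The covering argument in \cite{WDX} follows Liu et al.\ \cite{Liu20}. Ours combines two known ideas. The first is that an $\ell_1$-bounded combination of base kernels costs only the logarithm of their number, as in multiple kernel learning \cite{Cortes10}. The second is that a power series with nonnegative coefficients is a mixture of products, as in the random features of \cite{Kar12}. Exponential concentration for a fixed kernel is standard \cite[Theorem~10]{Gretton12}.

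\medskip
\noindent{\bf Degenerate $U$-statistics.} Bentkus and G\"otze \cite{BG99} obtain approximation errors of order $1/n$ when at least nine eigenvalues are nonzero. The closest result to our null analysis is that of Liu, Liu, Shao, Shi and Xu \cite{LLSSX}. For kernels with a third moment and $r$ nonzero eigenvalues, they prove the sharp Kolmogorov rate $n^{-\min\{r,3\}/6}$, building on estimates from \cite{BG99} and a theorem of Borovskikh and Weber. Their theorem supplies the type-I bound when $r\ge3$, and it covers many statistics that our argument does not. Our proof is much shorter because it exploits boundedness and symmetry. It also gives the rate $n^{-1/2}$ at the test's threshold when $r\le2$.

Like \cite{LLSSX}, we treat finite and infinite rank separately. The tools are classical: Lindeberg's replacement method, G\"otze's symmetrization \cite{Gotze79} (see also \cite{Yurinskii82,BG99}), and the smoothing argument of the multivariate Berry--Esseen theorem \cite{BR}. We prove the versions that we use.

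\section{Background}

Let $\xi_i=(x_i,y_i)$, $i\in[n]$, be independent pairs with law $\mu\otimes\nu$.

\begin{definition}[Maximum Mean Discrepancy]
For a bounded measurable symmetric function $K$, put
\[
H_{i,j}=h(\xi_i,\xi_j)=K(x_i,x_j)+K(y_i,y_j)-K(x_i,y_j)-K(y_i,x_j).
\]
The squared MMD and its unbiased estimator are
\[
\MMD^2(K)=\bE H_{1,2},\qquad \hMMD^2(K)=\frac1{n(n-1)}\sum_{i\ne j}H_{i,j}.
\]
\end{definition}

Both are linear in $K$. We do not require $K$ to be positive semi-definite, since the weights below may be negative. The weights range over $\cZ=\{z\in\bR^D:\|z\|=1,\ \|z\|_0\le d\}$, so $\|z\|_1\le\sqrt d$. Let $k_1,\ldots,k_D$ be positive semi-definite kernels on $\bR$ with $|k_s|\le1$. We list the three families of \cite{WDX}, each with a bound $M\ge|K_z|$ and a constant $L$ that will govern the training sample size.
\begin{itemize}
\item {\bf Linear Kernel:} $K_z(x,y)=\sum_s z^{(s)}k_s(x^{(s)},y^{(s)})$, with $M=L=\sqrt d$.
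\item {\bf Quadratic Kernel:} $K_z(x,y)=\big(\sum_s z^{(s)}k_s(x^{(s)},y^{(s)})+c\big)^2$ for some $c\ge0$, with $M=2d+2c^2$ and $L=2c\sqrt d+\sqrt2\,d$.
\item {\bf Gaussian Kernel:} $K_z(x,y)=\exp\big(-\sum_s (z^{(s)})^2(x^{(s)}-y^{(s)})^2/(2\sigma^2)\big)$. As in \cite{WDX}, the data are assumed in this case to lie in $[-R,R]^D$. We take $M=1$ and $L=R/\sigma$.
\end{itemize}

\section{Formulation}\label{sec:form}

Fix $\lambda\ge0$. On the $\ntr$ training pairs, the method computes
\begin{equation}\label{eq:opt}
\hat z\in\operatorname*{arg\,max}_{z\in\cZ}\Big\{\widehat F(z)=\hMMD^2(K_z)-\lambda\widehat\sigma^2(K_z)\Big\},
\end{equation}
where $\widehat\sigma^2$ is four times the empirical variance of the row means of $(H_{i,j})$:
\[
\widehat\sigma^2(K)=\frac4n\sum_i\bar H_i^2-4\Big(\frac1n\sum_i\bar H_i\Big)^2,\qquad \bar H_i=\frac1n\sum_{j\in[n]}H_{i,j}.
\]
The test statistic $T_{\nte}$ is $\hMMD^2(K_{\hat z})$, evaluated on $\nte$ independent pairs.

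To define the threshold, take $K=K_{\hat z}$ and regard $h$ as an integral operator on $L^2(\mu\otimes\mu)$. Let $(\gamma_k)_{k=1}^r$, $0\le r\le\infty$, be its nonzero eigenvalues, listed with multiplicity in order of decreasing modulus. For independent standard normal variables $Z_k$, put
\begin{equation}\label{eq:W}
W=\sum_{k=1}^r\gamma_k(Z_k^2-1).
\end{equation}
This is the null limit in \cite[Theorem~12]{Gretton12} and \cite{WDX}, where it is written with normal variables of variance $2$ and the eigenvalues $\gamma_k/2$ of the centered kernel. Given $\alpha\in(0,1)$, let $\tau$ be the $(1-\alpha)$-quantile of $W$. The test rejects when $T_{\nte}>\thr=\tau/\nte$.

The threshold and the constants in \cite{WDX} depend on $\hat z$. Accordingly, we take error probabilities conditionally on the training data.

\section{Statistical Properties}\label{sec:stat}

We state three propositions and then the theorem. All proofs are in the supplement. The first proposition is the only uniform estimate that we need.

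\begin{proposition}[Uniform Concentration]\label{prop:conc}
Let $\delta\in(0,1)$. For each of the three families, with probability at least $1-\delta$,
\[
\sup_{z\in\cZ}\Big|\hMMD^2(K_z)-\MMD^2(K_z)\Big|\le L\sqrt{\frac{128\log(4D/\delta)}{n}}.
\]
\end{proposition}

Under the alternative, the penalty must not outweigh the best available signal.

\begin{assumption}[Signal and Regularization]\label{ass}
With $\Gamma=\max_{z\in\cZ}\MMD^2(K_z)$, the margin $\Delta=\Gamma-16\lambda M^2$ is positive.
\end{assumption}

The three admissible intervals for $\lambda$ given in the supplement of \cite{WDX} are exactly $[0,\Gamma/(16M^2))$. The structural conditions on $(\mu,\nu)$ imposed there serve to make $\Gamma>0$. Thus Assumption~\ref{ass} holds under the hypotheses of \cite{WDX}.

\begin{proposition}[Signal of the Selected Kernel]\label{prop:signal}
Suppose that Assumption~\ref{ass} holds, $\delta\in(0,1)$, and
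\begin{equation}\label{eq:ntr}
\ntr\ge2048\,L^2\Delta^{-2}\log(4D/\delta).
\end{equation}
Then $\MMD^2(K_{\hat z})\ge\Delta/2$ with probability at least $1-\delta$.
\end{proposition}

Treat $\Delta$, $\delta$, $c$ and $R/\sigma$ as constants, as the orders in \cite{WDX} do. The two requirements on $\ntr$ then compare as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
&Linear&Quadratic&Gaussian\\
\hline
Wang, Dey and Xie&$d^2\log(D/d)$&$d^4\log(D/d)$&$d\log(D/d)$\\
Condition \eqref{eq:ntr}&$d\log D$&$d^2\log D$&$\log D$\\
\hline
\end{tabular}
\end{center}
Their requirement implies ours, because $\log D\le d\log(D/d)$ for $d\le D/2$. For larger $d$ the same is true with the usual reading of $\log(D/d)$ as $\log(eD/d)$.

The next result concerns the null hypothesis and does not depend on how the kernel was chosen.

\begin{proposition}[Null Rejection Probability]\label{prop:null}
Let $\mu=\nu$, let $K$ be bounded, measurable and symmetric, and define $r$ and $\tau$ from $K$ as in Section~\ref{sec:form}. If $r\ge1$, there is a constant $C=C(\mu,K,\alpha)$ such that for all $n$,
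\[
\Big|\bP\big(n\,\hMMD^2(K)>\tau\big)-\alpha\Big|\le Cn^{-1/2}.
\]
If $r=0$, this rejection probability is zero.
\end{proposition}

For infinite rank, the proof shows that the two characteristic functions differ by $O((t^2+t^4)/n)$, and that each is $O(t^{-4})$ for $n^{1/8}\le t\le n^{1/2}$. We use the first bound below $n^{1/8}$ and the second above it. For finite rank, we condition on the unordered pairs $\{x_i,y_i\}$, which leaves a sum of fixed vectors with random signs.

\begin{theorem}[Testing Power]\label{thm:main}
For each of the three families, the test of Section~\ref{sec:form} has the following properties.
\begin{enumerate}
\item Under $\cH_0$, for every value of $\hat z$ there is a constant $C=C(\mu,K_{\hat z},\alpha)$ such that
\[
\bP(T_{\nte}>\thr\mid\hat z)\le\alpha+C\nte^{-1/2}.
\]
\item Under $\cH_1$, suppose that Assumption~\ref{ass} and \eqref{eq:ntr} hold. With probability at least $1-\delta$ over the training data, for every $\nte\ge24M/(\Delta\sqrt\alpha)$,
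\[
\bP(T_{\nte}\le\thr\mid\hat z)\le\exp\Big(-\frac{\nte\Delta^2}{2048M^2}\Big).
\]
\end{enumerate}
\end{theorem}

The bound in (II) is at most $\nte^{-1/2}$ once $\sqrt{\log\nte/\nte}\le\Delta/(32M)$. Together with the condition in (II), this makes explicit the requirement in \cite{WDX} that the testing sample be large. Hence Theorem~\ref{thm:main} contains both bounds of their Testing Power theorem. The hidden constants there are described through moments under $\cH_1$, which play no role under $\cH_0$. The constant in (I) depends instead on the null law and the selected kernel.

\section{Conclusion}

The power of the MMD test with variable selection follows from a single concentration inequality, because the statistic is linear in the kernel and the penalty is bounded. Its size can be analyzed directly, because the paired statistic is symmetric under the null. Like \cite{WDX}, we assume that \eqref{eq:opt} is solved exactly, and we do not claim that the type-I constant is uniform in $\hat z$. Conditions for such uniformity are left for future work.

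\begin{thebibliography}{99}\small
\bibitem{BG99} Bentkus V, G\"otze F (1999) Optimal bounds in non-Gaussian limit theorems for $U$-statistics. \emph{Annals of Probability} 27(1):454--521.
\bibitem{BR} Bhattacharya RN, Ranga Rao R (2010) \emph{Normal Approximation and Asymptotic Expansions} (SIAM).
\bibitem{CK26} Choudhary A, Kuchibhotla AK (2026) On the L\'evy concentration function of Gaussian quadratic forms with applications to second order $U$-statistics. arXiv:2606.25441.
\bibitem{Cortes10} Cortes C, Mohri M, Rostamizadeh A (2010) Generalization bounds for learning kernels. \emph{International Conference on Machine Learning}.
\bibitem{Feller} Feller W (1971) \emph{An Introduction to Probability Theory and Its Applications}, volume II, 2nd edition (Wiley).
\bibitem{GP} Gil-Pelaez J (1951) Note on the inversion theorem. \emph{Biometrika} 38:481--482.
\bibitem{Gotze79} G\"otze F (1979) Asymptotic expansions for bivariate von Mises functionals. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 50:333--355.
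\bibitem{Gretton12} Gretton A, Borgwardt KM, Rasch MJ, Sch\"olkopf B, Smola A (2012) A kernel two-sample test. \emph{Journal of Machine Learning Research} 13:723--773.
\bibitem{Gretton12b} Gretton A, Sejdinovic D, Strathmann H, Balakrishnan S, Pontil M, Fukumizu K, Sriperumbudur BK (2012) Optimal kernel choice for large-scale two-sample tests. \emph{Advances in Neural Information Processing Systems}.
\bibitem{Kar12} Kar P, Karnick H (2012) Random feature maps for dot product kernels. \emph{Artificial Intelligence and Statistics}.
\bibitem{LLSSX} Liu C, Liu SH, Shao QM, Shi H, Xu JY (2026) Berry--Esseen bounds for degenerate $U$-statistics. arXiv:2612.30656.
\bibitem{Liu20} Liu F, Xu W, Lu J, Zhang G, Gretton A, Sutherland DJ (2020) Learning deep kernels for non-parametric two-sample tests. \emph{International Conference on Machine Learning}.
\bibitem{McD} McDiarmid C (1989) On the method of bounded differences. \emph{Surveys in Combinatorics}, 148--188.
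\bibitem{Mitsuzawa23} Mitsuzawa K, Kanagawa M, Bortoli S, Grossi M, Papotti P (2023) Variable selection in maximum mean discrepancy for interpretable distribution comparison. arXiv:2311.01537.
\bibitem{Sutherland17} Sutherland DJ, Tung HY, Strathmann H, De S, Ramdas A, Smola A, Gretton A (2017) Generative models and model criticism via optimized maximum mean discrepancy. \emph{International Conference on Learning Representations}.
\bibitem{WDX} Wang J, Dey SS, Xie Y (2023) Variable selection for kernel two-sample tests. arXiv:2302.07415.
\bibitem{Yurinskii82} Yurinskii VV (1982) On the accuracy of normal approximation of the probability of hitting a ball. \emph{Theory of Probability and Its Applications} 27:280--289.
\end{thebibliography}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs of Propositions~\ref{prop:conc} and~\ref{prop:signal} and Theorem~\ref{thm:main}}

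Write $\err(K)=\hMMD^2(K)-\MMD^2(K)$. The bounded differences inequality \cite{McD} states that if a function of $n$ independent variables changes by at most $a$ when one variable is changed, then it exceeds its mean by $u>0$ or more with probability at most $\exp(-2u^2/(na^2))$. When $|K|\le M$, it applies to $\pm\hMMD^2(K)$ with $a=16M/n$. For either sign, this gives
\begin{equation}\label{eq:mcd}
\bP(\pm\err(K)\ge u)\le\exp\Big(-\frac{nu^2}{128M^2}\Big).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Each kernel is a uniformly convergent series
\begin{equation}\label{eq:series}
K_z=\sum_{j\ge0}a_j\Big(\sum_{s\in[D]}v_s\kappa_s\Big)^j,\qquad a_j\ge0,\qquad\sum_{j\ge1}\sqrt j\,a_j\|v\|_1^j\le L,
\end{equation}
where the functions $\kappa_s$ do not depend on $z$ and $|\kappa_s|\le1$. For the linear and quadratic kernels, take $v=z$ and $\kappa_s=k_s(x^{(s)},y^{(s)})$. For the Gaussian kernel, take
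\[
v_s=(z^{(s)})^2,\qquad\kappa_s=1-\frac{(x^{(s)}-y^{(s)})^2}{2R^2},\qquad a_j=e^{-L^2}\frac{L^{2j}}{j!}.
\]
Here $\|v\|_1=1$ and the $a_j$ are Poisson weights with mean $L^2$, so $\sum_j\sqrt j\,a_j\le L$ by Jensen's inequality.

Let $\eta=\sqrt{128\log(4D/\delta)/n}$. By \eqref{eq:mcd}, outside an event of probability at most $\sum_{j\ge1}D^j\cdot2(\delta/(4D))^j\le\delta$, we have
\[
|\err(\kappa_{s_1}\cdots\kappa_{s_j})|\le\sqrt j\,\eta\qquad\text{for all }j\ge1\text{ and }s_1,\ldots,s_j\in[D].
\]
The map $\err$ is linear, continuous in the uniform norm, and zero on constants. Expanding \eqref{eq:series} therefore gives $|\err(K_z)|\le L\eta$ for every $z\in\cZ$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:signal}]
We first check that $0\le\widehat\sigma^2(K_z)\le16M^2$ for every sample. The quadratic and Gaussian kernels take values in $[0,M]$, so $|\bar H_i|\le2M$, which suffices. For a single $k_s$, we can write $H_{i,j}=\langle g_i,g_j\rangle$ with $\|g_i\|\le2$ in its feature space. Let $\bar g$ be the mean of the $g_i$. The row means $\langle g_i,\bar g\rangle$ have empirical variance at most $4\|\bar g\|^2-\|\bar g\|^4\le4$. Standard deviation is a seminorm, so the linear kernel satisfies $\widehat\sigma(K_z)\le4\|z\|_1\le4M$.

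By Proposition~\ref{prop:conc} and \eqref{eq:ntr}, $\sup_z|\err(K_z)|\le\Delta/4$ with probability at least $1-\delta$. On this event, if $z^*$ attains $\Gamma$, then
\[
\MMD^2(K_{\hat z})\ge\widehat F(\hat z)-\frac\Delta4\ge\widehat F(z^*)-\frac\Delta4\ge\Gamma-16\lambda M^2-\frac\Delta2=\frac\Delta2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (I) is Proposition~\ref{prop:null} with $K=K_{\hat z}$. For Part (II), $|h|\le4M$ gives $\bE W^2=2\sum_k\gamma_k^2\le32M^2$. Chebyshev's inequality yields $\tau\le6M/\sqrt\alpha$, so $\thr\le\Delta/4$. On the event in Proposition~\ref{prop:signal}, the test can accept only if $\err(K_{\hat z})\le-\Delta/4$ on the testing sample. Now apply \eqref{eq:mcd}.
\end{proof}

\begin{remark}[Small Gaussian bandwidth]
If $R/\sigma$ is large, one can count only the distinct products that involve at most $d$ coordinates. There are at most $\binom Dd(j+1)^d$ of degree $j$. Allot failure probability $\delta/(j(j+1))$ to degree $j$ and apply Jensen's inequality as before. This replaces $L^2\log(4D/\delta)$ in \eqref{eq:ntr} by $\log\big(2\binom Dd/\delta\big)+(d+2)\log(1+R^2/\sigma^2)$.
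\end{remark}

\section{Proof of Proposition~\ref{prop:null}}

In this section $\mu=\nu$ and $W_n=n\,\hMMD^2(K)$. The constant $C$ may change from line to line and depends only on $(\mu,K,\alpha)$. We may assume that $n$ is large. Let $B=\sup|h|$.

By the spectral theorem, $h(\xi,\xi')=\sum_k\gamma_ke_k(\xi)e_k(\xi')$ in $L^2$, where the $e_k$ are orthonormal and $\sum_k\gamma_k^2\le B^2$. We use the bounded versions $e_k(\xi)=\gamma_k^{-1}\bE_{\xi'}[h(\xi,\xi')e_k(\xi')]$. The exchange $(x,y)\mapsto(y,x)$ preserves the law of $\xi$ and changes the sign of $h(\xi,\cdot)$, hence of every $e_k$. Thus $X_i=(e_k(\xi_i))_k$ is symmetric and has identity covariance.

If $r=0$, then $W_n=0$ almost surely and $\tau=0$, which proves the claim. Otherwise $W$ has a density and $\bP(W>\tau)=\alpha$. Let $f_n$ and $f$ be the characteristic functions of $W_n$ and $W$. By \eqref{eq:W},
\begin{equation}\label{eq:f}
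|f(t)|=\prod_k(1+4\gamma_k^2t^2)^{-1/4}.
\end{equation}
If $V$ is independent of $W$ and $|\bE V|+\bE V^2\le C/n$, then Taylor's formula gives
\begin{equation}\label{eq:perturb}
|\bE e^{\ii t(W+V)}-f(t)|\le C|f(t)|\min\{1,(t+t^2)/n\},\qquad t>0.
\end{equation}

We use two textbook inequalities. Let $F$ be the distribution function of $W$, and let $F_1$ be a distribution function with a finite mean and characteristic function $f_1$. Then
\begin{align}
\sup|F_1-F|&\le\frac2\pi\int_0^T\frac{|f_1(t)-f(t)|}t\diff t+\frac{24\sup F'}{\pi T}&&\text{for all }T>0,\label{eq:esseen}\\
\sup|F_1-F|&\le\frac1\pi\int_0^\infty\frac{|f_1(t)-f(t)|}t\diff t&&\text{if $F_1$ is continuous.}\label{eq:inv}
\end{align}
The first is Esseen's smoothing inequality \cite[Section~XVI.3]{Feller}. The second follows from the inversion formula \cite{GP}.

\subsection{Infinite rank}

\begin{proof}[Proof of Proposition~\ref{prop:null} for $r=\infty$]
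For $t>0$ put $\theta=2t/(n-1)$, so that $tW_n=\theta\sum_{i<j}H_{i,j}$.

\medskip
\noindent\emph{Step 1: $|f_n(t)-f(t)|\le C(t^2+t^4)/n$.}
Write $[u,v]=\sum_k\gamma_ku^{(k)}v^{(k)}$, and let $G_1,\ldots,G_n$ be sequences of independent standard normal variables, independent of each other and of the data. For $i\ne j$, $U_i\in\{X_i,G_i\}$ and $U_j\in\{X_j,G_j\}$, the series $[U_i,U_j]$ converges in $L^2$, and $\bE[U_i,U_j]^4\le9B^4$. Indeed, $[X_i,X_j]=H_{i,j}$ is bounded by $B$. Given $U_i$, the variable $[U_i,G_j]$ is centered normal with variance $\sum_k(\gamma_kU_i^{(k)})^2$. This variance is at most $B^2$ if $U_i=X_i$, by Bessel's inequality, and has second moment at most $3B^4$ if $U_i=G_i$.

Replace the $X_i$ by the $G_i$ one at a time in $\theta\sum_{i<j}[X_i,X_j]$. At step $i$, the affected terms sum to $\theta\ell(U_i)$, where $\ell(U_i)=\sum_{j\ne i}[U_i,U_j]$. These terms are independent and centered given $U_i$, so $\bE\ell(U_i)^4\le Cn^2$. Given the other sequences, $\ell(X_i)$ and $\ell(G_i)$ are symmetric and have the same variance. Since $|\cos u-1+u^2/2|\le u^4/24$, each step changes the characteristic function by at most $C\theta^4n^2$. The total change is at most $Ct^4/n$.

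Let $\bar G_k$ and $s_k^2$ be the sample mean and unbiased sample variance of $G_1^{(k)},\ldots,G_n^{(k)}$. The standard identity (see, e.g., \cite[Section~2.1]{CK26})
\[
\frac1{n-1}\sum_{i\ne j}[G_i,G_j]=\sum_k\gamma_k(n\bar G_k^2-1)-\sum_k\gamma_k(s_k^2-1)
\]
expresses the resulting statistic as a copy of $W$ plus an independent centered variable of variance at most $2B^2/(n-1)$. Its characteristic function is therefore within $Ct^2/n$ of $f(t)$.

\medskip
\noindent\emph{Step 2: $|f_n(t)|\le Ct^{-4}$ for $n^{1/8}\le t\le n^{1/2}$.}
Since $0\le\cos u\le1-u^2/3$ on $[-1,1]$,
\begin{equation}\label{eq:cos}
0\le\bE e^{\ii\zeta}\le\exp(-\bE\zeta^2/3)\qquad\text{for symmetric $\zeta$ with }|\zeta|\le1.
\end{equation}
Let $m=\lfloor1/(2B\theta)\rfloor$. For large $n$ we have $n/(Ct)\le m\le n/2$. Take independent copies $\xi_1',\ldots,\xi_m'$ of the first $m$ pairs and put
\[
Y(\xi)=\sum_{j\le m}\big(h(\xi,\xi_j)-h(\xi,\xi_j')\big),\qquad S=\Big(\sum_{j\le m}\big(e_k(\xi_j)-e_k(\xi_j')\big)\Big)_{k\le16}.
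\]
With these $2m$ pairs fixed, $\theta Y(\xi)$ is symmetric and bounded by $1$. Also $\bE_\xi[Ye_k]=\gamma_kS^{(k)}$, so Bessel's inequality gives $\bE_\xi Y^2\ge\gamma_{16}^2\|S\|^2$. Therefore
\[
|f_n(t)|^2\le\bE\Big|\bE\big[e^{\ii tW_n}\mid\xi_{m+1},\ldots,\xi_n\big]\Big|^2\le\bE\big|\bE_\xi e^{\ii\theta Y(\xi)}\big|^{n-m}\le\bE e^{-\beta^2\|S\|^2},\qquad\beta=\frac{c_0t}{\sqrt n}.
\]
For the middle inequality, write the square using the independent copies. The terms with both indices above $m$ cancel, and we integrate over $\xi_{m+1},\ldots,\xi_n$ first. The last inequality follows from \eqref{eq:cos} for any constant $c_0>0$ with $c_0^2\le2\gamma_{16}^2/3$. We also require $c_0\sum_{k\le16}\sup|e_k|\le1$.

The function
\[
\psi(x)=\int_{-1}^1(1-|u|)^2e^{\ii ux}\diff u=\frac{4(x-\sin x)}{x^3}
\]
is continuous, positive and asymptotic to $4/x^2$ at infinity. Hence $e^{-x^2}\le C\psi(x)$. Apply this to each coordinate of $\beta S$, and then apply \eqref{eq:cos} to each of the $2m$ independent summands of $\beta u\trans S$:
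\[
\bE e^{-\beta^2\|S\|^2}\le C\int_{[-1,1]^{16}}\big|\bE e^{\ii\beta u\trans S}\big|\diff u\le C\int_{\bR^{16}}e^{-2m\beta^2\|u\|^2/3}\diff u\le C(m\beta^2)^{-8}\le Ct^{-8}.
\]

\medskip
\noindent\emph{Step 3: Smoothing.}
By \eqref{eq:f}, $|f(t)|\le C(1+t)^{-4}$, so $W$ has a bounded density. Inequality \eqref{eq:esseen} with $T=\sqrt n$ now gives
\[
|\bP(W_n>\tau)-\alpha|\le C\int_0^{n^{1/8}}\frac{t+t^3}n\diff t+C\int_{n^{1/8}}^\infty t^{-5}\diff t+\frac C{\sqrt n}\le\frac C{\sqrt n}.\qedhere
\]
\end{proof}

\subsection{Finite rank}

Let $1\le r<\infty$, $q(s)=\sum_k\gamma_k(s^{(k)})^2$ and $G\sim\mathcal N(0,I_r)$. The next lemma is an instance of the classical multivariate Berry--Esseen theory \cite{BR}; compare \cite[Lemma~3.2]{LLSSX}. For random signs it has a short proof.

\begin{lemma}[Random Signs]\label{lem:signs}
Let $a_1,\ldots,a_n\in\bR^r$ have norm at most $A$, and let $\Sigma=n^{-1}\sum_ia_ia_i\trans$. Let $S=n^{-1/2}\sum_i\varepsilon_ia_i$, where the $\varepsilon_i$ are independent uniform signs. Then for every $y\in\bR$,
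\[
|\bP(q(S)>y)-\bP(q(G)>y)|\le C\eta,\qquad\eta=n^{-1/2}+\|\Sigma-I_r\|_F,
\]
where $C$ depends only on $q$ and $A$.
\end{lemma}

\begin{proof}
We may assume that $\|\Sigma-I_r\|_F\le1/2$.

\medskip
\noindent\emph{Adding noise.}
Let $U$ be an independent vector with a rapidly decreasing density whose characteristic function vanishes outside the ball of radius $1/A$. The normalized squared modulus of the Fourier transform of a narrow smooth bump is such a density. Let $G'\sim\mathcal N(0,\Sigma)$. Since $0\le-\log\cos v-v^2/2\le v^4$ on $[-1,1]$,
\[
\big|\bE e^{\ii u\trans S}-\bE e^{\ii u\trans G'}\big|\le A^4\|u\|^4e^{-\|u\|^2/4}/n\qquad\text{for }\|u\|\le\sqrt n/A.
\]
By Fourier inversion, the densities of $S+U/\sqrt n$ and $G'+U/\sqrt n$ differ by at most $C/n$. Both vectors have bounded $r$-th moments, so both put mass at most $C/\sqrt n$ outside the ball of radius $n^{1/(2r)}$, whose volume is $C\sqrt n$. Their total variation distance is thus at most $C/\sqrt n$. By Pinsker's inequality, that between $G'$ and $G$ is at most $\|\Sigma-I_r\|_F$. Hence
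\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}\big(S+U/\sqrt n,\ G+U/\sqrt n\big)\le C\eta.
\end{equation}

\noindent\emph{The boundary.}
For all $a\in\bR^r$ and $\rho>0$, the probability that $G+a$ lies within $\rho$ of $\{q=y\}$ is at most $C\rho$. To see this, take such a point $s$, and let $x=|s^{(k)}|$ be its largest coordinate in modulus. Then $|q(s)-y|\le C\rho(x+\rho)$. So either $x\le\rho$, or $|x^2-b|\le C\rho x$ with $b$ determined by the other coordinates. In the second case $|x-\sqrt{\max\{b,0\}}|\le C\rho$. Thus, given the other coordinates, $s^{(k)}$ lies in a set of length at most $C\rho$. Summing over $k$ proves the claim.

\medskip
\noindent\emph{Removing the noise.}
Put $Q=\{q>y\}$, $g(a)=\bP(S+a\in Q)-\bP(G+a\in Q)$ and $g^*=\sup|g|$. After replacing $Q$ by its complement if necessary, $g^*=\sup g$. Choose $\rho=C/\sqrt n$ with $\bP(\|U\|/\sqrt n\le\rho)=3/4$, and let $Q^\rho$ be the closed $\rho$-neighborhood of $Q$. When $\|u\|\le\rho$, we have $Q\subseteq Q^\rho-u\subseteq Q^{2\rho}$. The boundary estimate therefore gives
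\[
\bP(S+a+u\in Q^\rho)-\bP(G+a+u\in Q^\rho)\ge
\begin{cases}
g(a)-C\rho&\text{if }\|u\|\le\rho,\\
-g^*-C\rho&\text{for every }u.
\end{cases}
\]
Averaging over $u=U/\sqrt n$ and using \eqref{eq:tv}, we get $\frac34g(a)-\frac14g^*\le C\eta$. Taking the supremum over $a$ gives $g^*\le C\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:null} for $1\le r<\infty$]
By symmetry we may replace each $X_i$ by $\varepsilon_iX_i$. The event $W_n>\tau$ then becomes
\[
q\Big(n^{-1/2}\sum_i\varepsilon_iX_i\Big)>\tau-\frac\tau n+\frac1n\sum_iq(X_i).
\]
The right side does not depend on the signs. Apply Lemma~\ref{lem:signs} conditionally on the $X_i$. These vectors are bounded and have identity covariance, so $\bE\|\Sigma-I_r\|_F\le C/\sqrt n$. We obtain
\[
|\bP(W_n>\tau)-\bP(W+V>\tau)|\le\frac C{\sqrt n},\qquad V=\frac\tau n-\frac1n\sum_i\big(q(X_i)-\bE q(X_i)\big),
\]
where $W=q(G)-\sum_k\gamma_k$ is independent of $V$, and $|\bE V|+\bE V^2\le C/n$. It remains to remove $V$.

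If $r=1$, then $\tau$ lies in the interior of the support of $\gamma_1(Z_1^2-1)$, where the density is locally bounded. Hence $|F(\tau+u)-F(\tau)|\le C|u|$ for all $u$, and
\[
|\bP(W+V>\tau)-\alpha|\le C\,\bE|V|\le C/\sqrt n.
\]
If $r\ge2$, then $|f(t)|\le C/(1+t)$ by \eqref{eq:f}. Inequalities \eqref{eq:perturb} and \eqref{eq:inv} give
\[
|\bP(W+V>\tau)-\alpha|\le C\int_0^\infty\min\{t^{-2},n^{-1}\}\diff t\le\frac C{\sqrt n}.\qedhere
\]
\end{proof}

\end{document}
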